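# Approximating and Maximizing Submodular Functions in Parallel without Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for submodular functions are built on the greedy algorithm, so their queries form a long adaptive sequence. The known ways of shortening this sequence rely on random sampling.

We ask how many rounds of value queries are needed to approximate a monotone submodular function on $n$ elements everywhere. One round cannot give a factor $o(n/\log n)$. We show that two randomized rounds give a factor $4\sqrt n$, and that a *deterministic* algorithm achieves a factor $O(\sqrt n)$ with polynomially many queries in $2^{O((\log\log n)^3)}$ rounds.

The main result behind this is a deterministic parallel substitute for the greedy algorithm, which also derandomizes parallel submodular maximization. For every fixed $\epsilon>0$, we obtain a deterministic $(1-1/e-\epsilon)$-approximation under a cardinality constraint, again with polynomially many queries in $2^{O((\log\log n)^3)}$ rounds. To our knowledge, no deterministic algorithm with polynomially many queries was known to achieve any constant factor in $n^{o(1)}$ rounds.

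## 1 Introduction

For a function $f:2^{[n]}\to\mathbb R_+$, write $f(S\mid Z)=f(S\cup Z)-f(Z)$, and identify an element $e$ with the set $\{e\}$. The function is *monotone* and *submodular* if

$$f(e\mid Y)\;\ge\; f(e\mid Z)\;\ge\;0\qquad\text{for all } Y\subseteq Z\subseteq[n],\ e\in[n].$$

Algorithms learn about $f$ through value queries, which they make in *rounds*. The queries of a round are submitted together and may depend only on the answers from earlier rounds. We always require the total number of queries to be polynomial.

### 1.1 Background

The greedy algorithm maximizes a monotone submodular function within a factor $1-1/e$ under a cardinality constraint [21], and within a factor $1/2$ under a matroid constraint [15]. It spends one round on each element that it selects.

Balkanski and Singer [7] showed that $O(\log n)$ rounds suffice for a constant factor under a cardinality constraint, and that $\Omega(\log n/\log\log n)$ rounds are necessary. The factor $1-1/e-\epsilon$ was then reached in logarithmically many rounds [5, 10, 13, 14], and for matroids in polylogarithmically many [6]. In the value oracle model all of these algorithms are randomized.

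The greedy algorithm also drives the method of Goemans, Harvey, Iwata and Mirrokni [16] for approximating $f$ on all sets within a factor $O(\sqrt n\log n)$. They run it repeatedly to enlarge an ellipsoid inside a symmetrized polymatroid, which takes polynomially many rounds. They also report that a single round gives only the factor $\Theta(n/\log n)$.

### 1.2 Contributions

We study what happens between these two extremes.

**Problem 1** *An algorithm queries a monotone submodular function $f$ and must output a function $\hat f$ with $\hat f(S)\le f(S)\le\alpha\hat f(S)$ for all $S\subseteq[n]$. How many rounds does it need to reach $\alpha=O(\sqrt n)$? How many does it need if it is deterministic?*

Throughout, $\mathcal R(n,\epsilon)$ denotes a bound of the form

$$\mathcal R(n,\epsilon)\;=\;2^{O((\log\log n)^3)}\cdot\epsilon^{-O(\log\log n)} .$$

We prove the following results.

- A randomized algorithm achieves $\alpha=4\sqrt n$ in two rounds, and in one round for matroid rank functions (Theorem 7).
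- A deterministic algorithm achieves $\alpha=O(\sqrt n)$ in $2^{O((\log\log n)^3)}$ rounds (Theorem 8).
- A deterministic algorithm maximizes $f$ in $\mathcal R(n,\epsilon)$ rounds, within a factor $1-1/e-\epsilon$ under a cardinality constraint and $1/2-\epsilon$ under a matroid constraint (Theorem 10).

Both deterministic results follow from our main result, Theorem 6, which reproduces the basic guarantee of the greedy algorithm in few rounds. All the algorithms use polynomially many arithmetic operations.

Some gaps remain. Our deterministic round bound is quasi-polynomial in $\log n$, and we do not know whether it can be made polylogarithmic. The polynomial bounding the number of queries has large degree. For general matroids we do not reach the factor $1-1/e-\epsilon$, which a sequential deterministic algorithm attains [9].

### 1.3 Related work

Svitkina and Fleischer [23] proved that $\alpha=\Omega(\sqrt{n/\log n})$ for any number of rounds, so our factors in Problem 1 are within $O(\sqrt{\log n})$ of optimal. Cohavi and Dobzinski [12] replaced the ellipsoid of [16] by a faster, but still sequential, combinatorial procedure. Related sketching and learning problems are studied in [2, 4].

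For explicitly given set systems, Berger, Rompel and Shor [8] derandomized the parallel greedy algorithm using limited independence. With oracles the situation can be different: Karp, Upfal and Wigderson [18] showed that randomness provably reduces the number of rounds needed to search an independence system. Deterministic one-round algorithms for *unconstrained* submodular maximization were studied recently in [1, 11].

Several of our ingredients are familiar. The two-round algorithm is a submodular form of the sampling argument that Karger [17] used for matroids. Contracting a small set to make most small sets nearly independent is the idea of the pinning lemma [20, 22], where the sets are random. Section 7.1 follows the threshold and filtering scheme of [3, 5, 14]. The new parts are the stability lemma and the recursion in Section 3.

### 1.4 Algorithmic Approach

Randomized algorithms exploit a dichotomy. Either a random set has value close to the sum of its singleton values, or contracting it lowers the marginal values of many other elements. This holds because the elements inside a random set look like those outside. A deterministically chosen set can be highly redundant and yet have no effect on the elements outside it.

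It is natural to build nearly independent blocks in several parts of the ground set and then join them. However, a block from one part may destroy the independence of the blocks in the other parts. We can contract it and rebuild, but it is not clear that this makes progress.

We therefore maintain in each part a whole hierarchy of blocks, where each level is nearly independent after contracting a set of comparable size. We show that any further contraction that damages the hierarchy must lower the values of these contracted sets. This gives a potential function that bounds the number of rebuilds by a polylogarithm. Deciding which blocks to join is a smaller instance of the original problem, and we solve it recursively.

## 2 Mathematical Preliminaries

**Contractions and quotients.** A *polymatroid function* on a finite set $U$ is a monotone submodular function $g$ with $g(\emptyset)=0$. It is a *unit function* if also $g(e)\le1$ for all $e$. We write

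$$s(g)=\sum_{e\in U}g(e).$$

The *contraction* $g/Z$ is the function $S\mapsto g(S\mid Z)$ on the same ground set. A polymatroid function $g'$ is a *quotient* of $g$, written $g'\preceq g$, if $g-g'$ is monotone.

**Labelings.** A *labeling* is a map $\lambda:U\to\{0,1\}^J$. For $0\le j\le J$ and $a\in\{0,1\}^j$, the *cell* $B_a$ of *depth* $j$ consists of the elements whose label begins with $a$. Define

$$v_j(g)=\sum_{a\in\{0,1\}^j}g(B_a),\qquad \operatorname{def}_j(g)=s(g)-v_j(g).$$

The *defect* $\operatorname{def}_j(g)$ measures the redundancy in the cells of depth $j$. For $P\subseteq U$, we define $s^P$, $v_j^P$ and $\operatorname{def}^P_j$ in the same way, with $P$ in place of $U$ and $B_a\cap P$ in place of $B_a$.

The following facts are immediate from the definitions.

(F1) $g/Z\preceq g$, and $(g-g/Z)(S)\le g(Z)$ for every $S$.

(F2) If $g'\preceq g$, then $g'\le g$ and $g'/Z\preceq g/Z$. The relation $\preceq$ is transitive and is preserved by averaging and by restriction.

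(F3) $v_0(g)\le\dots\le v_J(g)\le s(g)$. The defect is non-negative and linear in $g$. If the sets $P_i$ are disjoint, then $\sum_i\operatorname{def}_j^{P_i}(g)\le\operatorname{def}_j(g)$.

(F4) $\operatorname{def}_j(g)\le\operatorname{def}_j(g/Y)+s(g)-s(g/Y)$.

(F5) For any family of sets $A_o\subseteq U$, the map $W\mapsto g(\bigcup_{o\in W}A_o)$ is a polymatroid function.

## 3 Transversals and Labelings

Section 3.1 defines two auxiliary problems. Section 3.2 shows that good labelings are stable under contraction. Section 3.3 uses this to reduce the two problems to each other, and Section 3.4 combines the reductions.

### 3.1 Two problems

**Definition 1** *An instance of* $\mathrm{Select}(D,M)$ *is a unit function $\Gamma$ whose ground set is partitioned into $D$ menus of $M$ elements each. A transversal contains one element from each menu. An $(\eta,\Lambda)$-solution is a transversal $\sigma$ and a set $W$ such that*

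$$|W|\le\Lambda D\qquad\text{and}\qquad\Gamma(\sigma)\;\ge\;\frac1M\,s(\Gamma/W)-\eta D. \tag{1}$$

The greedy algorithm visits the menus in turn and takes an element of largest marginal value from each. With $W=\sigma$, it finds a $(0,1)$-solution in $D$ rounds.

**Definition 2** *An instance of* $\mathrm{Label}(N,J)$ *consists of unit functions $g_0,\dots,g_J$ on a set $U$ of size $N$. An $(\eta,\Lambda)$-solution is a labeling $U\to\{0,1\}^J$ and a chain $U\supseteq Z_0\supseteq\dots\supseteq Z_J$ such that*

$$|Z_j|\le\Lambda2^{-j}N\ \text{ for all } j\qquad\text{and}\qquad\sum_{j=0}^J\operatorname{def}_j(g_j/Z_j)\le\eta N .$$

An *$(\eta,\Lambda)$-solver* is a deterministic algorithm that finds an $(\eta,\Lambda)$-solution of every instance. It is also a solver for any larger parameters. The problem $\mathrm{Label}(1,J)$ is solved by any label and empty sets $Z_j$.

In the lemmas below, $0<\eta\le1/4$, $\Lambda\ge1$ and $L=J+1$.

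### 3.2 Stability of labelings

**Lemma 1** *Fix a labeling of $U$ and a chain $Z_0\supseteq\dots\supseteq Z_J$ of subsets of $U$. Let $g'\preceq g$, and put*

$$\delta=g-g',\qquad \pi=\sum_{l=0}^J2^{l+1}\delta(Z_l).$$

*Let $P$ be a subset of a cell of depth $r$, and put*

$$E=\delta(U)+\sum_{l=r}^J\operatorname{def}_l^P(g/Z_l)+2^{-r}\pi .$$

*(a) For $r\le j\le J$, we have $\operatorname{def}^P_j(g'/Z_j)\le E$.*

*(b) If $|P|\le2^{J-r}$, then $s^P(g)-s^P(g')\le E$.*

**Proof.** The function $\delta$ is monotone and non-negative. Define

$$\Delta_j\;=\;v_j^P(g/Z_j)-v_j^P(g'/Z_j)\;=\;\sum_B\big(\delta(B\cup Z_j)-\delta(Z_j)\big),$$

where $B$ runs over the non-empty intersections of $P$ with cells of depth $j$. There are at most $2^{j-r}$ such sets. In particular, $\Delta_r\le\delta(U)$.

Let $j>r$. Since $Z_j\subseteq Z_{j-1}$, each term of the sum is at most

$$\delta(B\cup Z_{j-1})=\delta(Z_{j-1})+(g/Z_{j-1})(B)-(g'/Z_{j-1})(B).$$

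Summing over $B$ and using (F3) twice gives

$$\begin{aligned}\Delta_j&\le2^{j-r}\delta(Z_{j-1})+s^P(g/Z_{j-1})-v^P_{j-1}(g'/Z_{j-1})\\&=2^{j-r}\delta(Z_{j-1})+\operatorname{def}^P_{j-1}(g/Z_{j-1})+\Delta_{j-1}.\end{aligned}$$

Unrolling this recurrence and adding $\operatorname{def}_j^P(g/Z_j)$ to both sides, we get

$$s^P(g/Z_j)-v_j^P(g'/Z_j)\;\le\;\delta(U)+\sum_{l=r}^j\operatorname{def}^P_l(g/Z_l)+\sum_{l=r}^{j-1}2^{l+1-r}\delta(Z_l). \tag{2}$$

Part (a) follows because $s^P(g'/Z_j)\le s^P(g/Z_j)$.

For (b), sum the inequality $\delta(e)\le\delta(Z_J)+(g/Z_J)(e)-(g'/Z_J)(e)$ over $e\in P$. By (F3),

$$s^P(g)-s^P(g')\le2^{J-r}\delta(Z_J)+s^P(g/Z_J)-v_J^P(g'/Z_J).$$

Now apply (2) with $j=J$. $\square$

We will rebuild labelings many times, so we need to bound the sum of the quantities $\pi$ over all the rebuilds. A procedure with the guarantees of the next lemma will be called a *tracker*.

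**Lemma 2** *Suppose we have an $(\eta,\Lambda)$-solver for $\mathrm{Label}(u,J)$. Let unit functions $g^1\succeq g^2\succeq\cdots$ on $u$ elements arrive one at a time, each possibly depending on our earlier outputs. With one call to the solver and one further round per step, we can output labelings $\lambda^t$ and chains $(Z_j^t)_j$ such that:*

*(i) $\sum_j\operatorname{def}_j(g^t/Z_j^t)\le2\eta u$ for the labeling $\lambda^t$;*

*(ii) $|Z_j^t|\le(L\Lambda/\eta)\,2^{-j}u$;*

*(iii) the numbers $\pi^t=\sum_l2^{l+1}(g^t-g^{t+1})(Z_l^t)$ satisfy $\sum_t\pi^t\le2L^2\Lambda u/\eta$.*

**Proof.** Start with $Z_j^0=\emptyset$. At step $t$, call the solver on the functions $g_j=g^t/Z_j^{t-1}$. It returns a labeling $\lambda^t$ and a chain $(Y_j)$. If

$$\sum_j\big(s(g_j)-s(g_j/Y_j)\big)\ge\eta u,$$

set $Z_j^t=Z_j^{t-1}\cup Y_j$ for all $j$. Otherwise keep the old chain. Statement (i) is clear in the first case and follows from (F4) in the second.

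The quantity $\sum_js(g^t/Z_j^t)$ lies in $[0,Lu]$ and never increases. Each enlargement of the chain lowers it by at least $\eta u$. Hence there are at most $L/\eta$ enlargements, which gives (ii).

Finally, since the functions are unit,

$$\sum_{t=1}^T(g^t-g^{t+1})(Z_l^t)\;\le\;\sum_{t=1}^T\big(g^t(Z_l^t)-g^t(Z_l^{t-1})\big)\;\le\;|Z_l^T|.$$

Multiplying by $2^{l+1}$, summing over $l$ and using (ii) gives (iii). $\square$

### 3.3 Three reductions

Call a reduction *efficient* if it runs in $\mathrm{poly}(L,\Lambda,1/\eta)$ stages, each of which is a round of queries or a batch of simultaneous calls to the given solvers. Every function passed to a solver must be computable from one round of queries to the input. The work per stage and per evaluation must be polynomial in $2^J$ and the size of the ground set.

The first reduction joins labelings of $D$ parts into a labeling of their union.

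**Lemma 3** *Given $(\eta,\Lambda)$-solvers for $\mathrm{Label}(u,J)$ and $\mathrm{Select}(D,2^J)$, an efficient reduction gives a $(5L^2\eta,\Lambda')$-solver for $\mathrm{Label}(Du,J)$, where $\Lambda'=\mathrm{poly}(L,\Lambda,1/\eta)$.*

**Proof.** Let $N=Du$. Split $U$ into parts $U_1,\dots,U_D$ of size $u$, and start a tracker on each part. We maintain a chain $(X_j^t)_j$, which is empty for $t=1$. Put

$$h_j^t=g_j/X_j^t,\qquad\bar h^t=\frac1L\sum_jh_j^t .$$

We run $T=\lceil4L^2\Lambda/\eta^2\rceil$ iterations. Iteration $t$ has three steps.

*Step 1: label the parts.* Give the restriction of $\bar h^t$ to $U_i$ to the $i$th tracker. It returns a labeling $\lambda_i$ with cells $B_{i,a}$, and a chain $(Z_{i,j})_j$. Write $v_{i,j}$ and $\operatorname{def}_{i,j}$ for the quantities defined by $\lambda_i$ on $U_i$.

*Step 2: shift the labels.* Let menu $i$ consist of the pairs $(i,o)$ with $o\in\{0,1\}^J$. For a set $W$ of pairs and $a\in\{0,1\}^j$, define

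$$C_a(W)=\bigcup_{(i,o)\in W}B_{i,\,a\oplus o_{\le j}},\qquad\Gamma(W)=\frac1{Lu}\sum_{j=0}^J\ \sum_{a\in\{0,1\}^j}h_j^t\big(C_a(W)\big).$$

Here $o_{\le j}$ denotes the first $j$ bits of $o$, and $\oplus$ is addition modulo 2. By (F5), $\Gamma$ is a polymatroid function, and it is clearly unit. The selection solver returns a transversal $\sigma=\{(i,o_i)\}$ and a set $W$. Let $\lambda^t$ be the labeling of $U$ that equals $\lambda_i\oplus o_i$ on $U_i$. Its cells are the sets $C_a(\sigma)$.

As $o$ varies, $B_{i,a\oplus o_{\le j}}$ runs uniformly over the cells of depth $j$ in $U_i$. So (1), multiplied by $Lu$, reads

$$\sum_jv_j(h_j^t)\;\ge\;\sum_j2^{-j}\sum_{a\in\{0,1\}^j}\ \sum_iv_{i,j}\big(h_j^t/C_a(W)\big)-L\eta N. \tag{3}$$

*Step 3: contract.* For each $j$, the average of $|C_a(W)|$ over $a\in\{0,1\}^j$ is at most $\Lambda2^{-j}N$. Thus at least a $1-\eta$ fraction of these $a$ satisfy $|C_a(W)|\le(\Lambda/\eta)2^{-j}N$. Among them, let $a_j$ minimize $\sum_iv_{i,j}(h_j^t/C_a(W))$. This quantity lies in $[0,N]$, so its value at $a_j$ exceeds its average over all $a$ by at most $\eta N$. Set

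$$X_j^{t+1}=X_j^t\ \cup\ \bigcup_{l\ge j}C_{a_l}(W)\ \cup\ \bigcup_iZ_{i,j}.$$

These sets form a chain, and $\bar h^{t+1}\preceq\bar h^t$ as the trackers require. By Lemma 2(ii), we always have $|X_j^t|\le\Lambda'2^{-j}N$ with $\Lambda'=T(L+2)\Lambda/\eta$.

*Analysis.* By (3) and the choice of $a_j$,

$$\sum_jv_j(h_j^t)\ge\sum_{i,j}v_{i,j}(h_j^{t+1})-2L\eta N.$$

Therefore

$$\sum_j\operatorname{def}_j(h_j^t)\;\le\;\sum_j\big(s(h_j^t)-s(h_j^{t+1})\big)+\sum_{i,j}\operatorname{def}_{i,j}(h_j^{t+1})+2L\eta N. \tag{4}$$

Since $Z_{i,j}\subseteq X_j^{t+1}$, we have $h_j^{t+1}=h_j^{t+1}/Z_{i,j}$. This function is one of the $L$ terms in the average $\bar h^{t+1}/Z_{i,j}$. Using (F3), then Lemma 1(a) with $P=U_i$ and $r=0$, and then Lemma 2(i), we obtain

$$\operatorname{def}_{i,j}(h_j^{t+1})\;\le\;L\operatorname{def}_{i,j}(\bar h^{t+1}/Z_{i,j})\;\le\;L\Big((\bar h^t-\bar h^{t+1})(U_i)+2\eta u+\pi_i^t\Big),$$

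where $\pi_i^t$ is the quantity in Lemma 2(iii) for the $i$th tracker.

Substitute this in (4) and sum over $t$. The differences telescope, and Lemma 2(iii) bounds the sum of the $\pi^t_i$. Hence

$$\begin{aligned}\sum_{t=1}^T\sum_j\operatorname{def}_j(h_j^t)&\le LN+L^2\Big(N+\frac{2L^2\Lambda N}\eta\Big)+T(2L^2+2L)\eta N\\&\le\frac{4L^4\Lambda N}\eta+4TL^2\eta N\;\le\;5TL^2\eta N.\end{aligned}$$

So some iteration has total defect at most $5L^2\eta N$. We return its labeling $\lambda^t$ and its chain $(X_j^t)_j$. $\square$

The selection instances in Lemma 3 have few menus, but the menus are long. The second reduction shortens them by keeping a small pool from each menu. Lemma 1(b) ensures that the pools remain representative.

**Lemma 4** *Let $u=2^J$, and let $m,q$ be positive integers with $2D/\eta\le m\le\eta u$. Given an $(\eta,\Lambda)$-solver for $\mathrm{Label}(u,J)$ and an $(\eta,2)$-solver for $\mathrm{Select}(D,qm)$, an efficient reduction gives a $(7\eta,\Lambda')$-solver for $\mathrm{Select}(D,qu)$, where $\Lambda'=\mathrm{poly}(L,\Lambda,1/\eta)$.*

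Both reductions increase $\Lambda$. The third brings it back to 2, so that the increase does not accumulate over the recursion.

**Lemma 5** *Let $N=DM\le2^J$. Given an $(\eta,\Lambda)$-solver for $\mathrm{Label}(N,J)$, an efficient reduction gives a $\big(10\eta(2+\ln D),\,2\big)$-solver for $\mathrm{Select}(D,M)$.*

Lemmas 4 and 5 are proved in the Appendix.

### 3.4 The recursion

**Theorem 6** *Let $N=DM$ and $0<\eta\le1/4$. There is an $(\eta,2)$-solver for $\mathrm{Select}(D,M)$ that uses $N^{O(1)}$ queries and arithmetic operations, and $\mathcal R(N,\eta)$ rounds.*

**Proof.** Let $d$ be the least power of two with $d^9\ge N$. Put $\eta_0=\eta/(\log N)^c$ for a large absolute constant $c$. If $N$ is below a large constant or $d<2/\eta_0$, run the greedy algorithm. This takes at most $N\le(\log N/\eta)^{O(1)}$ rounds.

Otherwise $d^8\le N^{0.9}$. By recursion we have an $(\eta_0,2)$-solver for selection instances with $d^8$ elements. We use it as follows.

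1. Apply Lemma 3 with parts of size 1 and the solver for $\mathrm{Select}(d^4,d^4)$. This gives a solver for $\mathrm{Label}(d^4,\log_2d^4)$.
2. Apply Lemma 4 with $u=d^4$, $m=d^2$, $q=d^5$ and the solver for $\mathrm{Select}(d,d^7)$. The conditions on $m$ hold because $d\ge2/\eta_0$. This gives a solver for $\mathrm{Select}(d,d^9)$.
3. Put $J=\log_2d^9$. Starting from $\mathrm{Label}(1,J)$, apply Lemma 3 nine times, each time with the solver from step 2. This gives a solver for $\mathrm{Label}(d^9,J)$.
4. Padding with elements of value zero turns this into a solver for $\mathrm{Label}(N,J)$, with both parameters multiplied by at most $2^9$. Apply Lemma 5.

There are twelve reductions here, and each multiplies the first parameter by $O(\log^2N)$. So for a suitable $c$, the first parameter never exceeds $\eta$. The second parameter is at most $(\log N/\eta)^{O(1)}$ throughout, and equals 2 at the end. All exponents are absolute constants.

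Since the reductions are efficient, the number of rounds satisfies

$$\mathrm{rounds}(N,\eta)\le(\log N/\eta)^{O(1)}\cdot\mathrm{rounds}\big(N^{0.9},\,\eta/(\log N)^c\big).$$

The recursion has depth $O(\log\log N)$. Hence every accuracy $\eta'$ that occurs in it satisfies $\log(1/\eta')\le\log(1/\eta)+O((\log\log N)^2)$. Multiplying over the levels gives the bound $\mathcal R(N,\eta)$.

We recurse only when $1/\eta\le N$. So the work satisfies $\mathrm{work}(N)\le N^{O(1)}\cdot\mathrm{work}(N^{0.9})$, including the cost of evaluating the derived functions. The exponents form a geometric series, and $\mathrm{work}(N)=N^{O(1)}$. $\square$

## 4 Randomized Approximation Everywhere

We may assume $f(\emptyset)=0$, by subtracting this value from $f$ and adding it back to $\hat f$. Both of our algorithms for Problem 1 query $\emptyset$ and the singletons in the first round.

Then, in parallel for each positive singleton value $\tau$, they consider the set $V_\tau=\{e:f(e)\le\tau\}$. They compute a vector $y^\tau\ge0$ with

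$$y^\tau(S)\;\le\;f(S)\;\le\;\alpha\max\{\tau,\,y^\tau(S)\}\qquad\text{for all }S\subseteq V_\tau, \tag{5}$$

where $y(S)=\sum_{e\in S}y_e$. Given a set $S$, take $\tau=\max_{e\in S}f(e)$ and define $\hat f(S)=\max\{\tau,y^\tau(S)\}$. If $S$ has no element of positive value, define $\hat f(S)=0$. Then $\hat f\le f\le\alpha\hat f$.

**Theorem 7** *A randomized two-round algorithm achieves $\alpha=4\sqrt n$ with probability at least $1-1/n$. For matroid rank functions, one round suffices.*

**Proof.** Fix $\tau$, and let $p=1/\sqrt n$ and $T=\lceil8n^2\ln n\rceil$. Draw independent sets $R_1,\dots,R_T\subseteq V_\tau$, each containing every element independently with probability $p$. Query the marginal values $x_e^t=f(e\mid R_t\setminus e)$, and define

$$x_e=\frac1T\sum_tx_e^t,\qquad y_e=\frac1T\sum_{t:\,e\in R_t}x_e^t .$$

For all $S\subseteq V_\tau$ and all $t$, submodularity gives

$$x^t(S\cap R_t)\;\le\;f(S)\;\le\;\tau|R_t|+x^t(S).$$

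Averaging the left inequality over $t$ gives $y(S)\le f(S)$.

The variable $x_e^t\in[0,\tau]$ is independent of the event $e\in R_t$. By Hoeffding's inequality, each of the bounds $px_e\le y_e+\tau/n$ fails with probability at most $n^{-4}$. The same is true of the bound $\frac1T\sum_t|R_t|\le\sqrt n+1$. When they all hold, averaging the right inequality gives

$$f(S)\le(\sqrt n+1)\tau+\sqrt n\,\big(y(S)+\tau\big)\le4\sqrt n\max\{\tau,y(S)\}.$$

A union bound over $e$ and $\tau$ proves the first claim. For a matroid, only $\tau=1$ is needed and $V_1=[n]$, so all queries can be made at once. $\square$

## 5 Deterministic Approximation Everywhere

We replace the random sets by color classes obtained from Theorem 6. The algorithm for a fixed $\tau$ is shown in Figure 1. It either gives an element a weight, or lowers the element's marginal value by contracting a set of small value. For $X\subseteq R\times[m]$, we write $X_a=\{e:(e,a)\in X\}$.

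> **Algorithm Assign-Weights**
>
> Set $Z\leftarrow\emptyset$. All elements of $V_\tau$ start unweighted.
>
> For $b=0,1,\dots,\lceil\log_2n\rceil$, set $w=2^{-b}\tau$. Repeat the following while the set $R=\{e\text{ unweighted}:f(e\mid Z)>w/2\}$ is non-empty.
>
> 1. Set $m=\lceil\sqrt{|R|w/\tau}\,\rceil$. Take the menus $\{e\}\times[m]$ for $e\in R$, and the function $\Gamma(X)=\frac1w\sum_af(X_a\mid Z)$.
> 2. Compute a $(1/16,2)$-solution $(\sigma,W)$.
> 3. Look for a color $a$ such that $|W_a|\le4|R|/m$ and at most half of the elements $e\in R$ have $f(e\mid Z\cup W_a)>w/2$. If there is one, set $Z\leftarrow Z\cup W_a$.
> 4. Otherwise, order each class $\sigma_a$. Let $x_e$ be the marginal value of $e$ with respect to $Z$ and the earlier elements of its class. Give the weight $c_e=w$ to every $e\in R$ with $x_e\ge w/32$.

Figure 1: The deterministic construction for one value of $\tau$.

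**Theorem 8** *A deterministic algorithm achieves $\alpha=O(\sqrt n)$ with polynomially many queries in $2^{O((\log\log n)^3)}$ rounds.*

**Proof.** Every unweighted element has $f(e\mid Z)\le w$ at all times, so $\Gamma$ is a unit function. Step 3 at least halves $R$, and it raises $f(Z)$ by at most $4w|R|/m\le4\tau m$.

Suppose that step 4 is reached. Since $|W|\le2|R|$, at least half of the colors have $|W_a|\le4|R|/m$, and step 3 rejected all of them. So (1) gives

$$x(R)=\sum_af(\sigma_a\mid Z)\;\ge\;\frac1m\sum_a\sum_{e\in R}f(e\mid Z\cup W_a)-\frac{w|R|}{16}\;\ge\;\frac{w|R|}8-\frac{w|R|}{16}.$$

As $x_e\le w$, at least $|R|/32$ elements receive a weight. By submodularity, $x(S\cap\sigma_a)\le f(S)$ for all $S$ and $a$. Hence the weights assigned in this step add up to at most $32m\,f(S)$ on any set $S$.

In both cases $|R|$ shrinks by a factor of at least $32/31$, so there are $O(\log^2n)$ iterations. Let $K\ge1$ be the sum of $m$ over all of them. Then

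$$K\;\le\;O(\log^2n)+\sum_{b,t\ge0}\sqrt{n2^{-b}(31/32)^t}\;=\;O(\sqrt n).$$

At the end, put $c_e=0$ for the unweighted elements, which have $f(e\mid Z)\le\tau/n$. The weighted elements have $f(e\mid Z)\le c_e$. So for all $S\subseteq V_\tau$,

$$\frac{c(S)}{32K}\;\le\;f(S)\;\le\;f(Z)+\sum_{e\in S}f(e\mid Z)\;\le\;4K\tau+c(S)+\tau .$$

Thus $y^\tau=c/(32K)$ satisfies (5) with $\alpha=37K$. The bounds on queries and rounds follow from Theorem 6. $\square$

## 6 Lower Bound

The number of rounds in Theorem 7 is optimal. The following bound is reported in [16], where it is attributed to a manuscript of Goemans, Harvey, Kleinberg and Mirrokni. We include a proof for completeness.

**Proposition 9** *A one-round algorithm that makes $Q=n^{O(1)}$ queries and succeeds with probability $2/3$ has $\alpha=\Omega(n/\log n)$.*

**Proof.** Let $H\subseteq[n]$ be uniformly random, and let $\beta=\lceil\log_2(20Q)\rceil$. Consider the monotone submodular functions

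$$f_1(S)=\min\{n,\ n|S\cap H|+|S\setminus H|\},$$
$$f_2(S)=\min\{n,\ n|S\cap H|+\min(|S\setminus H|,\beta)\}.$$

They differ on $S$ only if $|S|>\beta$ and $S\cap H=\emptyset$. So they agree on all the queries with probability at least $19/20$. With probability $1-o(1)$, their values on $[n]\setminus H$ differ by a factor of at least $n/(4\beta)$. An algorithm with a smaller factor therefore cannot succeed on both with probability $2/3$. $\square$

## 7 Applications

### 7.1 Submodular Maximization

**Theorem 10** *Let $f$ be monotone and submodular, and let a matroid on $[n]$ be given by an oracle for its rank function $\rho$. A deterministic algorithm finds an independent set of value at least $(1/2-\epsilon)\mathrm{OPT}$, using $\mathrm{poly}(n,1/\epsilon)$ queries in $\mathcal R(n,\epsilon)$ rounds. For a cardinality constraint, the value is at least $(1-1/e-\epsilon)\mathrm{OPT}$.*

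**Proof.** We prove the bounds with error $O(\epsilon)$, for $\epsilon\le1/12$. Assume that $f(\emptyset)=0$, that the matroid has no loops, and that $w_0=\max_ef(e)>0$.

*The algorithm.* We maintain an independent set $S$, a superset $X$ of $S$, and a threshold $w$. Initially $S=X=\emptyset$ and $w=w_0$. Every element not spanned by $X$ will have $f(e\mid X)\le w$. Let

$$R=\{e:\ \rho(e\mid X)=1,\ f(e\mid X)>(1-\epsilon)w\}.$$

When $R$ is empty, we multiply $w$ by $1-\epsilon$. We stop when $w<\epsilon w_0/n$. Let $F=O(\epsilon^{-2}\log^2(n/\epsilon))$ be the number of thresholds multiplied by $\lceil1+\epsilon^{-1}\ln n\rceil$.

While $R$ is non-empty, put $D=\lfloor\epsilon|S|/(2F)\rfloor$. If $D=0$, add one element of $R$ to $S$ and $X$. Otherwise take $D$ menus, each a copy of $R$. Give a set of copies with underlying set $A\subseteq R$ the value

$$\tfrac12\big(f(A\mid X)/w+\rho(A\mid X)\big).$$

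Compute an $(\epsilon,2)$-solution, and let $A,W\subseteq R$ be the underlying sets of its two components. There are two cases.

*Filtering.* If adding $W$ to $X$ would remove at least an $\epsilon$ fraction of $R$, then add it. This happens at most $F$ times, so $|X|\le(1+\epsilon)|S|$ at all times.

*Gaining.* Otherwise (1) gives $f(A\mid X)/w+\rho(A\mid X)\ge(2-6\epsilon)D$. One round of rank queries on prefixes of $A$ finds a basis $A'$ of $A$ in the matroid contracted by $X$. Since $|A'|=\rho(A\mid X)$,

$$f(A'\mid X)\;\ge\;f(A\mid X)-w(D-|A'|)\;\ge\;(1-6\epsilon)wD .$$

In particular, $D/2\le|A'|\le D$. Add $A'$ to $S$ and $X$. The set $S$ remains independent.

Each step that enlarges $S$ adds at least $\max\{1,\epsilon|S|/(8F)\}$ elements. So there are $O(\epsilon^{-1}F\log n)$ steps in all, and Theorem 6 gives the bounds on queries and rounds.

*Analysis.* List the final set $X$ as $x_1,x_2,\dots$ in order of insertion. Let $w_i$ be the threshold at which $x_i$ was inserted, and put $\omega=\sum_{i\ge1}w_i$. Then $f(X)\le\omega$.

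The $w_i$ are non-increasing, and $|X|\le(1+\epsilon)|S|$ held throughout. Summation by parts therefore gives $\omega\le(1+\epsilon)\sum_{x_i\in S}w_i$. Hence

$$f(S)\;\ge\;(1-6\epsilon)\sum_{x_i\in S}w_i\;\ge\;(1-7\epsilon)\,\omega .$$

Let $O$ be an optimal set. An element $o\in O$ that is first spanned by $x_1,\dots,x_i$ has $f(o\mid X)\le w_i$. At most $i$ elements of $O$ are spanned by this prefix. So the elements of $O$ spanned by $X$ have total marginal value at most $\omega$. The others have total marginal value at most $\epsilon w_0$. Thus $\mathrm{OPT}\le2\omega+\epsilon\,\mathrm{OPT}$, which proves the first claim.

Now suppose the constraint is $|S|\le k$. Steps are taken only while $|X|<k$, and at such times all marginal values are at most $w$. Hence

$$\mathrm{OPT}\le w_1+\dots+w_{i-1}+kw_i\qquad\text{for every } i .$$

If $|X|\ge k$ at the end, these inequalities give $\omega\ge(1-(1-1/k)^k)\mathrm{OPT}$. Otherwise $\omega\ge f(X)\ge(1-\epsilon)\mathrm{OPT}$. $\square$

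### 7.2 Submodular Load Balancing

Given polymatroid functions $f_1,\dots,f_m$, we seek a partition $S_1,\dots,S_m$ of $[n]$ minimizing $\max_jf_j(S_j)$. As in [16], we reduce this to scheduling on unrelated machines.

First compute the vectors in (5) for every $f_j$. For each singleton value $T$, allow job $e$ on machine $j$ if $f_j(e)\le T$. Its processing time is its entry in the vector for $f_j$ with the largest $\tau\le T$, or zero if there is no such $\tau$. Compute a schedule whose makespan $C_T$ is within a factor 2 of the best possible [19], and return the schedule that minimizes $\max\{T,C_T\}$.

By (5), the true cost of this schedule is at most $\alpha\max\{T,C_T\}$. When $T$ is the largest singleton value used by an optimal partition, $\max\{T,C_T\}\le2\,\mathrm{OPT}$. We therefore obtain an $O(\sqrt n)$-approximation in two randomized rounds, or in $2^{O((\log\log n)^3)}$ deterministic rounds. In the randomized case, the number of samples in Theorem 7 is multiplied by $O(\log m)$ to allow a union bound over the machines.

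## A Appendix

### A.1 Proof of Lemma 4

Put $M=qu$. Split every menu into $q$ *groups* of size $u$, and start a tracker on each group. Let $r\ge0$ be the largest integer with $2^rm\le\eta u$. Then

$$m\le2^{J-r}\qquad\text{and}\qquad2^{-r}\le\frac{2m}{\eta u}.$$

We maintain a set $X^t$, with $X^1=\emptyset$, and write $\Gamma^t=\Gamma/X^t$. We run $T=\lceil4L^2\Lambda/\eta^3\rceil$ iterations, each consisting of two steps.

*Step 1: choose the pools.* For each group $G$, give the restriction of $\Gamma^t$ to its tracker, which returns a labeling of $G$ and a chain $(Z_l)$. Cut every cell of depth $r$ into disjoint chunks of exactly $m$ elements, leaving fewer than $m$ elements over. At most $2^rm\le\eta u$ elements of $G$ are left over in total. Define the score of a chunk $P$ by

$$\mathrm{sc}(P)=s^P(\Gamma^t)-\sum_{l=r}^J\operatorname{def}_l^P(\Gamma^t/Z_l).$$

By (F3) and Lemma 2(i), the scores add up to at least $s^G(\Gamma^t)-3\eta u$. The number of chunks lies between $3u/(4m)$ and $u/m$. So a chunk $P_G$ of largest score satisfies

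$$\frac{\mathrm{sc}(P_G)}m\;\ge\;\frac{s^G(\Gamma^t)}u-4\eta . \tag{6}$$

(If $z=s^G(\Gamma^t)/u-3\eta$ is negative, we use $\frac43z\ge z-\eta$.)

*Step 2: solve on the pools.* Restrict each menu to the $qm$ elements of its chunks $P_G$. Run the selection solver on $\Gamma^t$ with these menus, obtaining $\sigma^t$ and $W$. Set $X^{t+1}=X^t\cup W$.

*Analysis.* By (1),

$$\Gamma(\sigma^t)\;\ge\;\Gamma^t(\sigma^t)\;\ge\;\frac1{qm}\sum_Gs^{P_G}(\Gamma^{t+1})-\eta D. \tag{7}$$

By (F1), $(\Gamma^t-\Gamma^{t+1})(G)\le|W|\le2D\le\eta m$. So Lemma 1(b), applied on the ground set $G$, gives

$$s^{P_G}(\Gamma^{t+1})\;\ge\;\mathrm{sc}(P_G)-\eta m-2^{-r}\pi_G^t,$$

where $\pi_G^t$ is the quantity in Lemma 2(iii) for the tracker on $G$. There are $qD$ groups. Combining this inequality with (6) and (7), we get

$$\Gamma(\sigma^t)\;\ge\;\frac1M\,s(\Gamma/X^t)-6\eta D-\frac2{\eta M}\sum_G\pi_G^t .$$

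By Lemma 2(iii), the last subtracted term sums to at most $4L^2\Lambda D/\eta^2$ over all iterations. Hence it is at most $\eta D$ in some iteration $t\le T$. For that iteration, $(\sigma^t,X^t)$ is a $(7\eta,2T)$-solution. We find such an iteration by testing (1) directly. $\square$

### A.2 Proof of Lemma 5

If $D<\Lambda/\eta$, run the greedy algorithm. Otherwise let $j$ be the least integer with $2^j\ge\Lambda M/\eta$. Then $j\le J$.

We maintain a partial transversal $\sigma$ and a set $W\supseteq\sigma$, both initially empty. Let $I$ be the set of menus that $\sigma$ does not meet, and let $O$ be their union. While $|I|\ge10\eta D$, we repeat the following two steps.

*Step 1: find nearly independent cells.* Let $h(S)=(\Gamma/W)(S\cap O)$, and let $\rho(S)$ be the number of menus met by $S\cap O$. Call the labeling solver with $g_j=(h+\rho)/2$ and all other functions equal to zero. Let $Y$ be the intersection of $O$ with the $j$th set of the chain it returns. Then

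$$|Y|\le\eta D\qquad\text{and}\qquad\operatorname{def}_j(h/Y)+\operatorname{def}_j(\rho/Y)\le2\eta N .$$

If $s(h)-s(h/Y)\ge\eta N$, add $Y$ to $W$ and replace $h$ by $h/Y$. We also have $s(\rho)-s(\rho/Y)\le|Y|M\le\eta N$. So whether or not $Y$ was added, (F4) gives

$$\operatorname{def}_j(h)+\operatorname{def}_j(\rho)\le4\eta N. \tag{8}$$

*Step 2: commit to one cell.* For each cell $B$ of depth $j$, form $B'\subseteq B\cap O$ by keeping one element from each menu that $B\cap O$ meets. In total this drops exactly $\operatorname{def}_j(\rho)$ elements of $O$. By (8),

$$\sum_B|B'|\ge|I|M-4\eta N\qquad\text{and}\qquad\sum_Bh(B')\ge s(h)-4\eta N .$$

For $e\in O$, let $\mu_e$ be the average singleton value of $h$ on the menu containing $e$. Then $\mu(O)=s(h)$. Define the *loss* of $B'$ to be $\mu(B')-h(B')$. Each loss is at least $-|B'|$, and the losses add up to at most $4\eta N$.

Discard the sets $B'$ with fewer than $\eta2^{-j}N$ elements. Together they contain at most $\eta N$ elements. The remaining sets have total loss at most $5\eta N$, and total size at least $|I|M-5\eta N\ge|I|M/2$. So one of them satisfies

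$$\mu(B')-h(B')\le10\eta D\,\frac{|B'|}{|I|}\qquad\text{and}\qquad|B'|\ge\eta2^{-j}N\ge\frac{\eta^2D}{2\Lambda}.$$

Add this set to $\sigma$ and to $W$.

*Analysis.* The loop ends after at most $2\Lambda/\eta^2$ iterations, and we then complete $\sigma$ arbitrarily. Each addition of a set $Y$ lowers $s(\Gamma/W)\in[0,N]$ by at least $\eta N$. Hence these additions contribute at most $D$ elements to $W$, and $|W|\le2D$.

Each committed set raises $\Gamma(\sigma)$ by at least $h(B')$, because $\sigma\subseteq W$. The ratios $|B'|/|I|$ add up to at most $1+\frac12+\dots+\frac1D\le1+\ln D$. The menu averages only decrease as $W$ grows, and the menus completed arbitrarily have averages adding up to at most $10\eta D$. Therefore

$$\Gamma(\sigma)\;\ge\;\frac1M\,s(\Gamma/W)-10\eta(2+\ln D)D.\qquad\square$$
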